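\documentclass[12pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\setlist{nosep,leftmargin=*}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{example}[proposition]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\Loss}{\mathcal L}
\newcommand{\one}{\mathbf 1}

\title{Paying for Proof with the Harm Already Done}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sponsor wants proof of a flaw that may not exist. He does not know the prior, the
investigators' signals and costs, or the horizon. We study the bounty that equals the
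harm accumulated so far, when harm accrues at a constant rate. Suppose that
investigators arrive at Poisson dates, share a common test and cost, and see nothing of
one another except proof. For every signal distribution and horizon, expected harm plus
testing costs is at most twice that of an informed planner who dictates testing and
observes only proof. Every other deterministic nondecreasing schedule has a strictly
larger worst-case ratio. With heterogeneous costs and abilities the factor is at most
two in the long run and $2e/(e-1)$ at any horizon. We then make tests and actions
public. With symmetric signals, an imperfect test, and bounded independent costs, the
same bounty keeps mistakes, costs, and payments within a constant multiple of the
planner's loss plus the prior. The constant depends only on test quality, signal
accuracy, and the cost bound. This guarantee requires the highest offer to grow
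linearly during a pessimistic herd.
\end{abstract}
\medskip
\noindent\textit{Keywords:} Bounties, Social learning, Costly verification,
Experimentation, Robust design, Price of anarchy
\par\noindent\textit{JEL classification:} D83; D82; O31

\section{Introduction}\label{sec:introduction}

Suppose that a widely used piece of software may contain a flaw. If it does, users lose
one unit for each day on which the flaw goes unproved. From time to time a programmer
looks at the code, forms an opinion, and decides whether to pay for a test. The test can
establish a flaw but cannot establish that there is none. A sponsor posts a bounty for
the first proof. The longer the bounty goes unclaimed, the less likely a flaw appears,
and the fewer programmers will look for one. How much should the sponsor offer?

To calculate the best offer he would need the prior, the distribution of the
programmers' opinions, their arrival rate, the cost and quality of the test, and the
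remaining life of the software. He is unlikely to know any of these. He may, however,
know what a flaw would have cost so far. We show that this is enough. The sponsor
promises $V_t=t$ for a proof produced on day $t$.

Our main result, Theorem~\ref{thm:minimax}, concerns investigators who share a common
test and cost and whose unsuccessful attempts stay private. Compare the bounty with a
planner who knows every primitive, including the horizon, and can order any type to test
at any date. Like the sponsor, he observes only whether proof has arrived. In every
equilibrium, expected harm plus testing costs is at most twice the planner's. No
restriction is placed on the signals. Any other deterministic nondecreasing schedule
exceeds the factor two in some environment. In this class, paying the accumulated harm
is therefore the unique minimax policy. When costs and abilities vary and are correlated
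with signals, Theorem~\ref{thm:heterogeneous} gives a factor of two in the long run and
less than $3.17$ at every horizon.

Why can so little information suffice? The investigators supply what the sponsor lacks.
Each knows her own prospects and what the unclaimed bounty implies. If a flaw were
likely to survive while cheap ways of finding it went unused, investigators could earn
large profits. But their profits come out of a bounty that never exceeds the harm. This
limits how long such a situation can last.

The argument also applies to the model of \citet{CheredinaLukyanov2025}, in which agents
act in sequence and all tests and actions are public. Those authors show that a fixed
bounty can leave a risk of a wrong cascade and that raising it can increase this risk.
They leave open the problem of a sponsor who values the actions taken along the way and
the cost of the evidence. In their leading example, a fixed bounty of two produces about
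$70{,}000$ expected mistakes among the first million agents. Under $V_t=t$, expected
mistakes and testing costs together are below $11.4$. Adding the payment leaves the
total below $26$.

Theorem~\ref{thm:public} gives the general comparison for symmetric signals, an
imperfect test, and bounded costs that are independent of signals. The planner now
observes the whole record and may use both tests and actions to transmit information.
Mistakes, costs, and payments under the bounty are at most a constant multiple of his
loss plus the prior. The constant depends only on test quality, the accuracy of one
signal, and the bound on costs. The bound survives if agents see nothing except the
unclaimed bounty. Proposition~\ref{prop:necessary} shows that a payment rule with such a
guarantee for all priors must raise its highest offer linearly while agents herd on the
absence of a flaw.

Section~\ref{sec:literature} reviews earlier work, and Section~\ref{sec:model} describes
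the two settings. Section~\ref{sec:index} develops an index used in both. We treat
private attempts in Section~\ref{sec:private} and the public record in
Section~\ref{sec:public}. Section~\ref{sec:robustness} allows discounting and the
withholding of proof. The two longer proofs are in Appendix~\ref{app:proofs}.

\section{Related literature}\label{sec:literature}

The closest paper is \citet{CheredinaLukyanov2025}, from which we take the test, the
bounty for proof, and the sequential model. It builds on \citet{Banerjee1992},
\citet{BikhchandaniHirshleiferWelch1992}, and \citet{SmithSorensen2000}, and treats the
payment rule as given.

Several papers ask how an intervention can improve observational learning.
\citet{RosenbergVieille2019} characterize when the expected number of mistakes is finite
without one. For binary signals, \citet{PeresRaczSlyStuhl2020} obtain an optimal error
of order $1/t$ when some agents ignore their predecessors. The logarithmic loss in our
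binary example thus has a known counterpart. \citet{SmithSorensenTian2021} implement a
discounted optimum with transfers that depend on the public belief. For tail-regular
signals, \citet{BrandlHuangJain2026} show that efficient learning cannot be restored
with a finite expected sum of offered subsidies, although actual payments can be made
small. The planners in these last two papers know the environment. Our sponsor uses one
schedule in all environments and never computes a belief.

Learning from the absence of a breakthrough is central to
\citet{KellerRadyCripps2005}. \citet{HalacKartikLiu2017} design contests in such a
setting, and \citet{Li2026} finds that a posted sequence of success bonuses is optimal
for an agent with private findings. These designs also use the primitives.
\citet{Carroll2015} derives linear contracts from a worst-case criterion in a static
agency problem. Here the payment is linear in accumulated harm, and the criterion is a
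ratio to an informed optimum.

The idea of balancing a purchase against the cost of waiting comes from the ski-rental
problem \citep{KarlinEtAl1988}. That problem is the limit of ours in which investigators
know the state and arrive instantly, and our lower bound of two is the classical one.
Randomization improves the classical ratio \citep{KarlinEtAl1994}, and we do not
consider random schedules. \citet{GuoWuYiu2026} solve a version in which one decision
maker does not know her chance of success. Our contribution is the matching upper bound
when the flaw may not exist, opportunities arrive slowly, and privately informed agents
decide whether to test.

We also add up the payoffs from unilateral deviations, as in the smoothness method of
\citet{Roughgarden2015}. \citet{KleinbergWaggonerWeyl2016} use that method to show that
a moving price coordinates costly inspection by bidders. Their bidders inspect their own
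values, whereas our investigators learn about a common state.

\section{Model}\label{sec:model}

The state is $\theta\in\{0,1\}$, where state one means that there is a flaw. Its prior
probability is $\pi\in(0,1)$. A subscript on $\Pr$ or $\E$ denotes conditioning on the
state, and logarithms are natural.

Each agent privately observes her type. It consists of a signal, a cost $C\geq0$, and a
success probability $P\in(0,1]$. Given the state, types are independent and identically
distributed. Their two distributions are arbitrary, except that costs have finite means.
An agent may pay $C$ to run one test. It produces proof with probability $P$ in state
one, independently of other draws, and never in state zero. Proof becomes public at
once. The \emph{test is common} if $C=c>0$ and $P=p$ for every type.

The sponsor commits to pay $V_t\geq0$ if the first proof is produced at date $t$. We
call $V_t=t$ the \emph{harm bounty}. Agents are risk neutral and know the environment.

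A \emph{rule} assigns to each type a probability $i\in[0,1]$ of testing. If $\nu$ agents
arrive per unit of time, we summarize the rule by
\begin{equation}\label{eq:rule}
 h=\nu\E_1[iP],\qquad k=\nu\E_1[iC],\qquad \kappa=(1-\pi)\nu\E_0[iC].
\end{equation}
These are the rate of discovery in state one, the cost in state one, and the
prior-weighted cost in state zero. Let $x$ be the ex ante probability that there is a
flaw and that it is still unproved. At bounty $V$, the largest ex ante profit from a
rule is
\begin{equation}\label{eq:profit}
 \Phi(x,V)=\sup_{(h,k,\kappa)}\{x(Vh-k)-\kappa\}.
\end{equation}
It is nonnegative because agents can abstain.

\subsection{Private attempts}\label{subsec:model-private}

In the first setting agents arrive according to a Poisson process with rate $\nu>0$,
independent of the state. An agent knows the date, her type, and whether proof has been
produced. She maximizes her expected bounty net of cost. An unproved flaw causes harm at
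rate one, which falls on others.

A \emph{plan} is a measurable path $(h_t,k_t,\kappa_t)$ of rules. Its expected harm plus
testing costs up to a horizon $n>0$ is
\begin{equation}\label{eq:private-loss}
 \Loss_n=\int_0^n(x_t+x_tk_t+\kappa_t)\,dt,\qquad
 x_t=\pi\exp\Bigl(-\int_0^t h_s\,ds\Bigr).
\end{equation}
The bounty is a transfer and is not part of this loss. Let $\Loss_n^*$ be the infimum of
\eqref{eq:private-loss} over plans. No schedule of bounties can do better, even if it is
tailored to the environment and the horizon.

An agent who finds the bounty unclaimed at $t$ holds odds $x_t/(1-\pi)$ before seeing
her type. A plan is therefore an \emph{equilibrium} if its rule attains $\Phi(x_t,V_t)$
at almost every date.\footnote{The feasible triples form a compact convex set. Under the
harm bounty the equilibrium condition is thus a differential inclusion with a bounded,
convex-valued, upper hemicontinuous right side, so it has a solution.}

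\subsection{A public record}\label{subsec:model-public}

In the second setting one agent arrives at each date $t=1,2,\ldots$, so $\nu=1$. She
decides whether to test, $i_t\in\{0,1\}$, sees the outcome, and takes an action
$a_t\in\{0,1\}$. She receives $\one\{a_t=\theta\}-C_ti_t$, and $V_t$ in addition if hers
is the first proof. The public record lists every earlier testing decision, outcome, and
action. With binary signals, a common test, and a constant bounty, this is the model of
\citet{CheredinaLukyanov2025}. We consider all Bayes--Nash equilibria. The loss is now
\begin{equation}\label{eq:public-loss}
 \Loss_n=\E\sum_{t=1}^n\bigl(\one\{a_t\ne\theta\}+C_ti_t\bigr),
\end{equation}
and $B_n$ is the expected payment to the first $n$ agents.

The planner in this setting specifies, after every record, how each type tests and acts.
His instructions may be random and need not respect incentives. Let $\Loss_n^\circ$ be
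the infimum of \eqref{eq:public-loss} over such policies.

\section{What does a discovery cost?}\label{sec:index}

Suppose that an unproved flaw has probability $u$. A rule then incurs harm and testing
costs at rate $u+uk+\kappa$ and produces proof at rate $uh$. The lowest cost per
discovery is
\begin{equation}\label{eq:index}
 G(u)=\inf_{h>0}\frac{1+k+\kappa/u}{h},
\end{equation}
where the infimum is over rules. This index rises as $u$ falls, since a larger share of
the tests is wasted on state zero. Leaving a flaw unproved until the horizon costs $n$.
We therefore define
\begin{equation}\label{eq:W}
 W_n=\int_0^\pi\min\{G(u),n\}\,du .
\end{equation}
The following lemma says that an unproved flaw can remain likely for long only if agents
can profit from it. It holds for any path of $x_t$.

\begin{lemma}\label{lem:index}
Let $\lambda\geq2$ and $0<\varepsilon\leq1$. For any measurable path $x_t\in[0,\pi]$,
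\[
 \int_0^n\bigl[\lambda x_t-\Phi(x_t,\varepsilon t)\bigr]dt
 \leq\frac{\lambda^2}{2\varepsilon}W_n .
\]
For integer $n$ the same bound holds for the sum over $t=1,\ldots,n$.
\end{lemma}

\begin{proof}
The function $\psi(u,t)=\Phi(u,\varepsilon t)/u=\sup\{\varepsilon th-k-\kappa/u\}$ is
nonnegative and nondecreasing in both arguments. Hence
\[
 \lambda x_t-\Phi(x_t,\varepsilon t)
 \leq\int_0^{x_t}[\lambda-\psi(u,t)]\,du
 \leq\int_0^\pi[\lambda-\psi(u,t)]^+du .
\]
Fix $u$ and a rule with $h>0$, and put $k'=k+\kappa/u$. Since
$\psi(u,t)\geq(\varepsilon th-k')^+$,
\[
 \int_0^n[\lambda-\psi(u,t)]^+dt
 \leq\frac{\lambda k'+\lambda^2/2}{\varepsilon h}
 \leq\frac{\lambda^2}{2\varepsilon}\,\frac{1+k'}{h}.
\]
The left side is also at most $\lambda n\leq\lambda^2n/(2\varepsilon)$. Take the infimum
over rules and integrate over $u$. Because $[\lambda-\psi(u,t)]^+$ is nonincreasing in
$t$, its sum over $1,\ldots,n$ is at most its integral over $[0,n]$.
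\end{proof}

\begin{example}\label{ex:binary}
The leading example of \citet{CheredinaLukyanov2025} has $\pi=p=1/2$, $c=7/10$, and a
binary signal that is correct with probability $3/4$. With $\nu=1$, testing after the
favorable signal gives $(h,k,\kappa)=(3/8,21/40,7/80)$. Thus $G(u)\leq61/15+7/(30u)$
and, for $n\geq1$,
\[
 2W_n\leq\frac{61}{15}+\frac{7}{15}\Bigl(1+\log\frac{15n}{7}\Bigr).
\]
At $n=10^6$ the right side is below $11.4$.
\end{example}

\section{The bounty when attempts are private}\label{sec:private}

\subsection{The minimax schedule}\label{subsec:minimax}

Consider the setting of Section~\ref{subsec:model-private}. The \emph{worst-case ratio}
of a schedule $V$ is the supremum of $\Loss_n/\Loss_n^*$ over all priors, signal
distributions, arrival rates, common tests, horizons, and equilibria. Signals that
reveal the state are allowed.

\begin{theorem}\label{thm:minimax}
Suppose that attempts are private and the test is common.
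\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item Every equilibrium under the harm bounty satisfies $\Loss_n\leq2\Loss_n^*$ for all
$n>0$.
\item Every other deterministic nondecreasing schedule has a worst-case ratio strictly
above two. The worst-case ratio of the harm bounty is exactly two.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) is proved in Appendix~\ref{app:minimax}. For (ii), fix $r>0$ and a test with
$c/p=r$, and let the signal reveal the state. Take the equilibrium in which an agent
tests exactly when $\theta=1$ and $V_t>r$. Put $\tau=\inf\{t:V_t>r\}$. The planner can
either never test or test from the start in state one, so
$\Loss_n^*\leq\pi\min\{n,r+1/(\nu p)\}$.

If $\tau=\infty$, then $\Loss_n=\pi n$ and the ratio is unbounded. Otherwise, for
$n>\tau$,
\[
 \Loss_n=\pi\Bigl[\tau+\Bigl(r+\frac1{\nu p}\Bigr)\bigl(1-e^{-\nu p(n-\tau)}\bigr)\Bigr].
\]
Let $\nu\to\infty$ and then $n\downarrow\tau$. The worst-case ratio is at least
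$(\tau+r)/\min\{\tau,r\}$, read as infinity at $\tau=0$. This is at least two, with
equality only at $\tau=r$. A nondecreasing schedule with $\tau=r$ for every $r>0$ has
$V_t\leq r$ for all $r>t$ and $V_t>r$ for all $0<r<t$. Hence $V_t=t$.
\end{proof}

Under the harm bounty the expected payment is
\begin{equation}\label{eq:payment}
 \int_0^n tx_th_t\,dt=\int_0^nx_t\,dt-nx_n\leq\Loss_n .
\end{equation}
A sponsor who counts the payment as a further loss therefore still has a factor of at
most four.

The proof of (i) follows the quantity $y=(t-c/p)x_t$, which determines how favorable a
signal must be to induce a test. The growing bounty pushes $y$ up and the absence of
proof pushes it down. We show that $y$ crosses almost every level below its peak once
from below and at most once from above. The equilibrium loss becomes an integral over
these levels, and the planner's loss has a lower bound of the same form.

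\subsection{Heterogeneous costs and abilities}\label{subsec:heterogeneous}

Now let costs, success probabilities, and signals have any joint distribution. An
expert, for instance, may be both better informed and more expensive.

\begin{theorem}\label{thm:heterogeneous}
With private attempts and arbitrary types, every equilibrium under the harm bounty
satisfies
\[
 \Loss_n\leq2W_n\leq\frac{2e}{e-1}\,\Loss_n^*\quad\text{for all }n>0,
 \qquad\limsup_{n\to\infty}\frac{\Loss_n}{\Loss_n^*}\leq2 .
\]
\end{theorem}

\begin{proof}
In equilibrium $x_tk_t+\kappa_t=tx_th_t-\Phi(x_t,t)$. By \eqref{eq:payment},
$\Loss_n\leq\int_0^n[2x_t-\Phi(x_t,t)]\,dt$. Lemma~\ref{lem:index} gives
$\Loss_n\leq2W_n$.

Now let $x_t$ come from an arbitrary plan, and let $K=\int_0^n(x_tk_t+\kappa_t)\,dt$ be
its testing costs. Substitute $u=x_t$ on $[x_n,\pi]$ and use
$h_tG(x_t)\leq1+k_t+\kappa_t/x_t$. For any $m>0$ this gives
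\begin{equation}\label{eq:plan-bound}
 W_m\leq mx_n+\int_0^nx_t\min\{1,mh_t\}\,dt+K .
\end{equation}

Take $m=n$. Let $b_t=\min\{h_t,1/n\}$ and $f(t)=n(e^{t/n}-1)/(e-1)$, which rises from
zero to $n$. Then $nx_n=\int_0^n(f'-fh_t)x_t\,dt\leq\int_0^n(f'-fb_t)x_t\,dt$. The first
two terms in \eqref{eq:plan-bound} are therefore at most
\[
 \int_0^n[f'+(n-f)b_t]x_t\,dt\leq\int_0^n\Bigl(f'+1-\frac fn\Bigr)x_t\,dt
 =\frac e{e-1}\int_0^nx_t\,dt .
\]
Hence $W_n\leq\frac e{e-1}\Loss_n^*$.

Finally take $m=\varepsilon n$ with $0<\varepsilon<1$. Since $nx_n\leq\int_0^nx_t\,dt$,
we obtain $W_{\varepsilon n}\leq(1+\varepsilon)\Loss_n^*$. The rule under which everyone
tests shows that $G(u)\leq A/u$ on $(0,\pi]$ for some finite $A$. Thus
\[
 W_n-W_{\varepsilon n}=\int_{\varepsilon n}^n\bigl|\{u\leq\pi:G(u)>s\}\bigr|\,ds
 \leq A\log(1/\varepsilon).
\]
Whether $W_n$ diverges or has a finite positive limit, it follows that
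$W_n/W_{\varepsilon n}\to1$. Letting $\varepsilon\downarrow0$ proves the last claim.
\end{proof}

\section{Learning from the public record}\label{sec:public}

Turn to the setting of Section~\ref{subsec:model-public}. A test can now reveal a
signal, provoke further tests, or start a herd. We first bound the loss without
following these dynamics and then ask how much better the planner could do.

\subsection{A bound for every information structure}\label{subsec:any-information}

Let each agent know the date, her type, and whether proof has been produced. She may
also see the whole record, part of it, or any other information about the past. We
require only that, given the state, her type and test draw be independent of everything
before her arrival.

\begin{proposition}\label{prop:any-information}
For every type distribution and every such information structure, each equilibrium under
the harm bounty satisfies
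\[
 \Loss_n\leq2W_n,\qquad \Loss_n+B_n\leq\tfrac92W_n\qquad(n\geq1).
\]
If instead $\varepsilon t\leq V_t\leq t/\varepsilon$ for some $0<\varepsilon\leq1$, then
$\Loss_n+B_n\leq(1+2/\varepsilon)^2W_n/(2\varepsilon)$.
\end{proposition}

\begin{proof}
Let $T$ be the date of the first proof. Put $x_t=\Pr(\theta=1,T\geq t)$ and
$S=\sum_{t\leq n}x_t$. Agent $t$ has the following strategy available. If proof is
already public, she abstains and takes action one. Otherwise she tests according to a
fixed rule and takes action zero. Her choice does not affect $x_t$, so this yields
$1-x_t+x_t(V_th-k)-\kappa$. Her equilibrium payoff is thus at least
$1-x_t+\Phi(x_t,V_t)$.

The equilibrium payoffs of the first $n$ agents sum to $n-\Loss_n+B_n$. Hence
\begin{equation}\label{eq:accounting}
 \Loss_n\leq B_n+S-\sum_{t=1}^n\Phi(x_t,V_t).
\end{equation}
Under the harm bounty $B_n=\E[T\one\{T\leq n\}]\leq\pi\E_1[\min\{T,n\}]=S$. Apply
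Lemma~\ref{lem:index} with $\lambda=2$ and with $\lambda=3$. For the last claim use
$B_n\leq S/\varepsilon$, $\Phi(x_t,V_t)\geq\Phi(x_t,\varepsilon t)$, and
$\lambda=1+2/\varepsilon$.
\end{proof}

With Example~\ref{ex:binary}, this gives the bounds $11.4$ and $26$ quoted in the
introduction. Under a fixed bounty of two, \citet[Table~1]{CheredinaLukyanov2025} find a
wrong cascade with probability about $0.1415$ in state one. Expected mistakes then grow
at a rate of about $0.0707$ per agent.

\subsection{How much better can a planner do?}\label{subsec:planner}

The planner can use a contrary action as a message and can respond to each message he
sees. To bound the value of these instruments we impose three assumptions.
\begin{enumerate}[label=(A\arabic*),leftmargin=3em]
\item Every test has the same success probability $p\in(0,1)$.
\item The cost is independent of the signal and the state jointly, and lies in
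$[0,\bar c]$, where $\bar c\geq1$.
\item The signal has a likelihood ratio $L\in(0,\infty)$ in favor of state one. The
distribution of $1/L$ in state one equals that of $L$ in state zero.
\end{enumerate}
Let $q=1-\frac12\E_0[\min\{1,L\}]\in[1/2,1)$. This is the probability of guessing the
state correctly from one signal at an even prior. Define
\[
 M=1+\frac1{1-q}+\log\frac1{1-p}.
\]

\begin{theorem}\label{thm:public}
Under \textup{(A1)--(A3)}, for every prior and every $n\geq1$,
\begin{equation}\label{eq:sandwich}
 \tfrac12\Loss_n^\circ\leq W_n\leq\frac{7M\bar c}{3p}\,(\Loss_n^\circ+\pi).
\end{equation}
Consequently every equilibrium under the harm bounty, with any information structure of
Section~\ref{subsec:any-information}, satisfies
\[
 \Loss_n+B_n\leq\frac{11M\bar c}{p}\,(\Loss_n^\circ+\pi).
\]
\end{theorem}

The planner can imitate an equilibrium with a public record, so the first inequality
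follows from Proposition~\ref{prop:any-information}. The same proposition gives the last
claim once \eqref{eq:sandwich} is known. The remaining inequality is proved in
Appendix~\ref{app:public}. Its idea is that any record other than abstention with action
zero is costly in state zero. The types who produce such records could have been used as
testers, so the index limits what the planner learns for this cost.

Given $p$, $q$, and $\bar c$, the constant is the same for all priors, horizons, cost
distributions, and tails of the signal distribution. In particular, whenever some policy
has a finite total loss, the harm bounty has a finite total loss and a finite expected
payment.

\subsection{How fast must the bounty grow?}\label{subsec:necessary}

The sponsor could also condition on the record. Consider any payment rule that sets the
bounty as a function of the date and the record, without using the prior or the horizon.
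Call a record \emph{silent} if every agent has abstained and taken action zero. Let
$\overline V_n$ be the highest bounty offered at dates $1,\ldots,n$ along the silent
record.

\begin{proposition}\label{prop:necessary}
Fix a symmetric binary signal with accuracy $q\in(1/2,1)$ and a common test with $p<1$.
Suppose that for some $K$ a payment rule gives $\Loss_n\leq K(\Loss_n^\circ+\pi)$ for
every prior, horizon, and equilibrium with a public record. Then
\[
 0<\liminf_{n\to\infty}\overline V_n/n\leq\limsup_{n\to\infty}\overline V_n/n<\infty .
\]
\end{proposition}

\begin{proof}
Take the equilibrium in which indifferent agents abstain. Index the prior by the
posterior $z<1/2$ after one favorable signal, so that $z(1-q)/q\leq\pi\leq z$. While the
public belief is $\pi$, a success corrects the agent's action and earns the bounty $V$.
The favorable type therefore tests exactly when $pz(1+V)>c$. If she abstains, so does
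the other type. Both take action zero and the belief stays at $\pi$.

Fix $n$ and let $z=\min\{1/4,c/p\}/(1+\overline V_n)$. Nobody tests by date $n$, so
$\Loss_n=\pi n$. The planner can have the first $j=\lceil(\log\pi n)^+/p\rceil$ agents
test and have everyone take action zero until proof arrives. His loss is at most
$(1+c)j+\pi n(1-p)^j\leq(1+c)j+1$. The hypothesis gives $\pi n\leq K[(1+c)j+2]$, which
bounds $\pi n$ independently of $n$. Hence $n/(1+\overline V_n)$ is bounded.

For the other bound, suppose that $\overline V_n>4c/p$ and let $z=c/(p\overline V_n)$.
There is a first date, no later than $n$, at which the favorable type tests. Thus
$\Loss_n\geq c(1-q)$. The planner loses only $\pi n\leq zn$ by never testing and always
choosing zero. So $c(1-q)\leq Kz(n+1)$, or $\overline V_n\leq K(n+1)/[p(1-q)]$.
\end{proof}

Conversely, every schedule with $\varepsilon t\leq V_t\leq t/\varepsilon$ has such a
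guarantee, by Proposition~\ref{prop:any-information} and \eqref{eq:sandwich}.

\section{Robustness and extensions}\label{sec:robustness}

\subsection{Discounting}\label{subsec:discounting}

Let the loss at date $t$ receive weight $\mu([t,\infty))$, where $\mu$ is a distribution
over finite horizons. Exponential discounting is one example. The weighted loss is
$\int\Loss_n\,\mu(dn)$. Equilibrium behavior does not depend on $\mu$, and the planner's
weighted loss is at least the average of his optimal losses at the separate horizons.
The finite-horizon guarantees in Theorems~\ref{thm:minimax}(i),
\ref{thm:heterogeneous}, and \ref{thm:public} therefore hold with the same constants.
The sponsor need not know the discount rate.

\subsection{Withholding proof}\label{subsec:withholding}

A familiar objection to awards that grow with damages is that a whistleblower may wait
for the damages to grow \citep{DepoorterDeMot2006}. The results above assume immediate
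disclosure. We now drop this assumption in the sequential model.

Each agent still takes her action on arrival. She then remains in the game, may run
further tests at her own cost, and may submit a proof at any later date or never. Only
the first submission is public and paid. At each date the newcomer has the first
opportunity to submit. Information is arbitrary as in
Section~\ref{subsec:any-information}. The loss $\Loss_n$ includes all costs ever
incurred by the first $n$ agents.

\begin{proposition}\label{prop:withholding}
Under the capped bounty $V_t=\min\{t,n\}$, every Bayes--Nash equilibrium of this game
satisfies $\Loss_n\leq2W_n$ and $\Loss_n+B_n\leq\frac92W_n$. Under the uncapped harm
bounty, every equilibrium with a finite expected payment satisfies
$\lim_n\Loss_n\leq2\int_0^\pi G(u)\,du$.
\end{proposition}

\begin{proof}
Let $T$ be the date of the first submission. Agent $t$ can follow the strategy in the
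proof of Proposition~\ref{prop:any-information}, submit at once if she succeeds, and do
nothing afterwards. Thus \eqref{eq:accounting} still holds. With the cap,
$B_n\leq\pi\E_1[\min\{T,n\}]=S$, and the argument concludes as before. Without it,
$B_n\leq S+\delta_n$, where $\delta_n=\E[(T-n)^+\one\{T<\infty\}]$. Hence
$\Loss_n\leq2W_n+\delta_n$. A finite expected payment implies $\delta_n\to0$.
\end{proof}

The cap requires the sponsor to choose a horizon, but nothing else about the
environment. The bound holds because a delay that enlarges the bounty also enlarges the
profit available to each newcomer.

\section{Conclusion}\label{sec:conclusion}

A fixed bounty loses its force as the absence of proof makes a flaw seem unlikely. A
bounty equal to the accumulated harm offsets this decline, and the sponsor can post it
without knowing how fast beliefs fall. With private attempts and a common test it is the
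unique minimax deterministic nondecreasing schedule. With a public record and assumptions
(A1)--(A3), it comes within a constant factor of a planner who controls every test and
action, up to an additive term proportional to the prior.

These results use two states, conclusive proof, and a population whose distribution does
not change over time. We have not determined the exact minimax schedule when costs
differ or the record is public. Nor have we determined what the sponsor could gain by
drawing his schedule at random.

\appendix
\section{The two comparisons with a planner}\label{app:proofs}

\subsection{Private attempts and a common test}\label{app:minimax}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}(i)]
Fix an equilibrium and an arbitrary plan. Quantities belonging to the plan carry a hat.

\smallskip\noindent\emph{Removing the cost in state one.}
Put $r=c/p$. Every rule has $k=rh$, so the testing costs of the plan in state one
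contribute $r(\pi-\hat x_n)$ to its loss. The equilibrium rule maximizes
$(t-r)x_th-\kappa$. Before date $r$ it therefore has $h=\kappa=0$.

If $n\leq r$, the equilibrium loss is $\pi n$. The plan loses at least
$n\hat x_n+r(\pi-\hat x_n)\geq\pi n$, and we are done. Otherwise put $N=n-r>0$. Since
$\int_N^n\hat x_t\,dt\geq r\hat x_n$, the plan loses at least $\pi r+\hat R$, where
\[
 \hat R=\int_0^N(\hat x_s+\hat\kappa_s)\,ds .
\]
For the equilibrium, measure time by $s=t-r$ from now on, so that $x_0=\pi$. Its harm
before date $r$ is $\pi r$, and its costs in state one contribute at most $\pi r$. Hence
\[
 \Loss_n\leq2\pi r+R,\qquad R=\int_0^N(x_s+\kappa_s)\,ds .
\]
It suffices to show that $R\leq2\hat R$.

For $y\geq0$ let $\phi(y)=\sup\{yh-\kappa\}$, with the supremum over rules. This
function is convex and nondecreasing, and $\phi(0)=0$. Denote its right derivative by
$\alpha(y)\in[0,\nu]$. Define
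\[
 y_s=sx_s,\qquad \ell_s=\int_0^sh_{s'}\,ds',\qquad
 \bar v=\max_{0\leq s\leq N}y_s,\qquad D(v)=\int_0^Ne^{-\alpha(v)s}\,ds .
\]
We prove that
\begin{equation}\label{eq:J}
 \hat R\geq J\quad\text{and}\quad R\leq2J,\qquad\text{where}\quad
 J=\int_0^{\bar v}\log\frac{\pi D(v)}{v}\,dv .
\end{equation}
The integral is finite because $Ne^{-\nu N}\leq D(v)\leq N$.

\smallskip\noindent\emph{The planner.}
For every rule and every $y\in[0,\bar v]$ we have
$\kappa\geq yh-\phi(y)=\int_0^y[h-\alpha(v)]\,dv$. Since $\alpha$ is nondecreasing,
maximizing over $y$ gives $\kappa\geq\int_0^{\bar v}[h-\alpha(v)]^+dv$. Thus
\[
 \int_0^N\hat\kappa_s\,ds\geq\int_0^{\bar v}m(v)\,dv,\qquad
 m(v)=\int_0^N[\hat h_s-\alpha(v)]^+ds .
\]
Let $H=\int_0^N\hat x_s\,ds$. For $s\leq N$ we have
$\hat x_s\geq\pi e^{-m(v)-\alpha(v)s}$, so $m(v)\geq\log(\pi D(v)/H)$. Also
$H\geq\bar v[1+\log(H/\bar v)]=\int_0^{\bar v}\log(H/v)\,dv$. Adding the bounds on costs
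and harm gives $\hat R\geq J$.

\smallskip\noindent\emph{Crossing a level.}
The path $y$ is Lipschitz and starts at zero. At almost every date,
\begin{equation}\label{eq:dynamics}
 \dot y_s=x_s(1-sh_s),\qquad \kappa_s=y_sh_s-\phi(y_s),\qquad h_s\in\partial\phi(y_s).
\end{equation}
A Lipschitz function maps null sets to null sets. It also maps the set on which its
derivative is zero to a null set. Moreover, $\phi$ has at most countably many kinks. For
almost every $v\in(0,\bar v)$, therefore, $v\ne y_N$ and every date with $y_s=v$
satisfies
\[
 h_s=\alpha(v),\qquad\dot y_s=x_s[1-s\alpha(v)]\ne0 .
\]
Fix such a level. The dates with $y_s=v$ are isolated, so there are finitely many, and
they alternate between upward and downward crossings. A crossing is upward if
$s\alpha(v)<1$ and downward if $s\alpha(v)>1$. No upward crossing can then follow a
downward one. There is exactly one upward crossing, at a date $s_1(v)$. If $v>y_N$ there
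is exactly one downward crossing, at a date $s_2(v)$. If $v<y_N$ there is none, and we
set $s_2(v)=N$.

\smallskip\noindent\emph{The equilibrium loss.}
By \eqref{eq:dynamics}, $\int_0^Ny_sh_s\,ds=\int_0^Nx_s\,ds-y_N$. Writing $x_s=y_s/s$
and $\phi(y_s)=\int_0^{y_s}\alpha(v)\,dv$, and changing the order of integration, we get
\begin{align*}
 R&=\int_0^N\Bigl[\frac{2y_s}{s}-\phi(y_s)\Bigr]ds-y_N\\
 &=\int_0^{\bar v}\Bigl[2\log\frac{s_2}{s_1}-\alpha\cdot(s_2-s_1)-\one\{v<y_N\}\Bigr]dv .
\end{align*}
Here $\alpha$, $s_1$, and $s_2$ are evaluated at $v$. Substituting
$s_1=ve^{\ell_{s_1}}/\pi$ in the logarithm yields
\begin{equation}\label{eq:remainders}
 R=2J+\int_0^{\bar v}(\alpha s_1-2\ell_{s_1})\,dv-\int_0^{\bar v}\Delta(v)\,dv,
\end{equation}
where
\[
 \Delta(v)=2\log\frac{D(v)}{s_2}+\alpha s_2+\one\{v<y_N\}.
\]
We show that the first integral in \eqref{eq:remainders} is at most $\bar v/4$ and that
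the second is at least $\bar v/4$.

\smallskip\noindent\emph{The upward crossings.}
Let $F(s)=sh_s(1-2\ell_s)^+$. Since $\alpha s_1=s_1h_{s_1}<1$, we have
$\alpha s_1-2\ell_{s_1}\leq F(s_1)$. Use the change-of-variables formula for Lipschitz
functions, followed by $\dot y_s\leq x_s$ and $sx_s\leq\bar v$. This gives
\[
 \int_0^{\bar v}F(s_1(v))\,dv=\int_0^NF(s)(\dot y_s)^+ds
 \leq\bar v\int_0^N(1-2\ell_s)^+h_s\,ds
 \leq\bar v\int_0^{1/2}(1-2\ell)\,d\ell=\frac{\bar v}4 .
\]

\smallskip\noindent\emph{The downward crossings.}
By Jensen's inequality,
$D(v)\geq\int_0^{s_2}e^{-\alpha s}ds\geq s_2e^{-\alpha s_2/2}$. Hence
$\Delta(v)\geq\one\{v<y_N\}$.

Now take $v>ey_N$. There is a downward crossing, so $z=\alpha s_2>1$. After $s_2$ the
path stays below $v$, and convexity of $\phi$ gives $h_s\leq\alpha(v)$ almost everywhere
on $[s_2,N]$. Therefore
\[
 1<\log\frac v{y_N}=\int_{s_2}^N\Bigl(h_s-\frac1s\Bigr)ds\leq\alpha\cdot(N-s_2),
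\]
and $\alpha N>2$. The function $z-2\log z$ is smallest at $z=2$, so
\[
 \Delta(v)=2\log(1-e^{-\alpha N})+z-2\log z
 \geq2\log(1-e^{-2})+2-2\log2=2\log\sinh1>\frac14 .
\]
(The value is about $0.323$.) Because $e<4$, it follows that
\[
 \int_0^{\bar v}\Delta(v)\,dv\geq y_N+\frac14(\bar v-ey_N)^+\geq\frac{\bar v}4 .
\]
Equation~\eqref{eq:remainders} now gives $R\leq2J$, which completes \eqref{eq:J}.
\end{proof}

\subsection{The planner with a public record}\label{app:public}

Assume (A1)--(A3) and fix $n$. Conditional on $L$, the signal has the same distribution
in both states. We may therefore take the type to be $(L,C,U)$, where $U$ is an
independent uniform variable used for randomization. A rule is then a set $B$ of types.
Write $\kappa(B)=(1-\pi)\E_0[C\one_B]$ and $\bar x=\min\{x,1-\pi\}$. Define
\[
 g(u)=\min\Bigl\{nu,\ \inf_{\Pr_1(B)>0}\frac{u+\kappa(B)}{\Pr_1(B)}\Bigr\},\qquad
 w(x)=\int_0^{\bar x}\frac{g(u)}u\,du .
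\]
The function $g$ is nondecreasing and $g(u)/u$ is nonincreasing. Thus $w$ is concave and
nondecreasing, and $w(x)\leq n\bar x$. By construction,
\begin{equation}\label{eq:g}
 g(u)\Pr\nolimits_1(B)\leq u+\kappa(B)\qquad\text{for every }B .
\end{equation}

Consider the planner's instruction at one date. Let $A$ be the set of types who test or
take action one. For a record that is possible in state zero, let $\Lambda$ be its
probability in state one divided by its probability in state zero.

\begin{lemma}\label{lem:one-step}
For every instruction and every $x>0$,
\[
 w(x)-\E_0[w(x\Lambda)]\leq M[\bar x+\kappa(A)].
\]
\end{lemma}

\begin{proof}
Replacing $x$ by $\bar x$ leaves $w(x)$ unchanged and weakly lowers $w(x\Lambda)$. So
assume that $x\leq1-\pi$, and put $m=x+\kappa(A)$.

\smallskip\noindent\emph{Unfavorable signals.}
For a set $B\subseteq\{L<z\}$, let $B'$ be its image under $(L,C,U)\mapsto(1/L,C,U)$. By
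(A2) and (A3), $\Pr_1(B')=\Pr_0(B)$ and
$\kappa(B')=(1-\pi)\E_0[CL\one_B]\leq z\kappa(B)$. Applying \eqref{eq:g} to $B'$ gives
$g(u)\Pr_0(B)\leq u+z\kappa(B)$. For an arbitrary set $B$ it follows that
\begin{equation}\label{eq:unfavorable}
 \E_0\bigl[(w(x)-w(xL))^+\one_B\bigr]
 =\int_0^x\frac{g(u)}u\Pr\nolimits_0\bigl(B\cap\{L<u/x\}\bigr)du
 \leq x+\kappa(B).
\end{equation}

Let $\tilde A=\{U\leq\Pr_0(A\mid C)\}$. This set is independent of $L$, has probability
$\Pr_0(A)$ in both states, and has $\kappa(\tilde A)=\kappa(A)$. Applying \eqref{eq:g}
and \eqref{eq:unfavorable} to it gives
\begin{equation}\label{eq:blind}
 g(x)\Pr\nolimits_0(A)\leq m,\qquad
 \Pr\nolimits_0(A)\,\E_0\bigl[(w(x)-w(xL))^+\bigr]\leq m .
\end{equation}

\smallskip\noindent\emph{Records produced by types in $A$.}
If a record is produced in state zero by the set $B\subseteq A$, then
$\Lambda\geq(1-p)\E_0[L\mid B]$. By monotonicity and Jensen's inequality, these records
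contribute at most $\E_0[(w(x)-w((1-p)xL))\one_A]$ to the expected fall in $w$. With
$x'=x\min\{L,1\}$,
\[
 w((1-p)xL)\geq w((1-p)x')\geq w(x')-g(x)\log\frac1{1-p}.
\]
Since $w(x)-w(x')=(w(x)-w(xL))^+$, inequalities \eqref{eq:unfavorable} and
\eqref{eq:blind} bound the contribution by $[1+\log\frac1{1-p}]m$.

\smallskip\noindent\emph{Abstention with action zero.}
This record is produced by $A^c$. If it has positive probability, its likelihood ratio
is $\Lambda=\E_0[L\mid A^c]\geq\Pr_1(A^c)$. Observe that
\[
 \Pr\nolimits_0(A)+\Pr\nolimits_1(A^c)\geq\E_0[\min\{1,L\}]=2(1-q).
\]
If $\Pr_1(A^c)\geq1-q$, then by \eqref{eq:g} the contribution of the record is at most
\[
 g(x)\log\frac1{\Pr_1(A^c)}\leq\frac{g(x)\Pr_1(A)}{\Pr_1(A^c)}\leq\frac m{1-q}.
\]
Otherwise $\Pr_0(A)\geq1-q$. By Jensen's inequality the contribution is at most
$\E_0[(w(x)-w(xL))^+]$, and \eqref{eq:blind} again bounds it by $m/(1-q)$. Adding the
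two contributions proves the lemma.
\end{proof}

\begin{proof}[Proof of the second inequality in \eqref{eq:sandwich}]
Fix a policy with loss $\Loss$ over the first $n$ dates. Let $H_t$ be the record before
date $t$, and let $A_t$ be the set of types told to test or take action one there. On
records that are possible in state zero, put $X_t=\pi\Pr_1(H_t)/\Pr_0(H_t)$. Then
$X_1=\pi$, and summing Lemma~\ref{lem:one-step} gives
\begin{equation}\label{eq:telescoping}
 w(\pi)\leq n\E_0[\bar X_{n+1}]+M\sum_{t=1}^n\E_0\bigl[\bar X_t+\kappa(A_t)\bigr].
\end{equation}
For $s>t$ the action $a_t$ is part of $H_s$, so
\[
 \Pr(a_t\ne\theta)\geq\E_0\bigl[(1-\pi)\one\{a_t=1\}+X_s\one\{a_t=0\}\bigr]
 \geq\E_0[\bar X_s].
\]
Taking $s=n+1$ gives $n\E_0[\bar X_{n+1}]\leq\Loss$. Taking $s=t+1$ gives
$\sum_{t\leq n}\E_0[\bar X_t]\leq\pi+\Loss$. In state zero, a type in $A_t$ either pays
$C$ or makes a mistake, and in both cases loses at least $C/\bar c$. Hence
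$\sum_{t\leq n}\E_0[\kappa(A_t)]\leq\bar c\Loss$. Substituting in
\eqref{eq:telescoping},
\[
 w(\pi)\leq(1+M+M\bar c)\Loss+M\pi .
\]

It remains to compare $w(\pi)$ with $W_n$. A rule $B$ has $h=p\Pr_1(B)$ and
$k\leq\bar c\Pr_1(B)$, so $p\min\{G(u),n\}\leq g(u)/u+\bar c$. For $u\geq1-\pi$, the
rule under which everyone tests gives $g(u)/u\leq1+\bar c$. Therefore
\[
 pW_n\leq w(\pi)+(1+2\bar c)\pi\leq(1+M+M\bar c)\Loss+(M+1+2\bar c)\pi .
\]
Since $M\geq3$ and $\bar c\geq1$, both coefficients are at most $7M\bar c/3$. Taking the
infimum over policies completes the proof.
\end{proof}

\end{document}
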